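\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.9cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\poly}{\operatorname{poly}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Intractable Claims beyond Concavity]{Robust Utility Maximization with Intractable Claims beyond Concavity: Approximation Schemes and Matching Conditional Lower Bounds}
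\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guan, Liang and Ma showed that robust utility maximization with an intractable claim and $\varphi$-divergence ambiguity has a solution for every bounded continuous utility, and proposed an algorithm for the concave model. This paper determines the cost of computing a solution when concavity is dropped. The market is Black--Scholes, the claim takes finitely many values, and the utility is piecewise polynomial with values in $[0,1]$. We show that a bond and $O(\eps^{-1/2})$ digital options always come within $\eps$ of the optimum. For utilities nondecreasing in wealth, such a payoff is found by solving $(1/\eps)^{O(\eps^{-1/2})}$ convex transport problems. Our main result is a matching lower bound for these utilities, valid for every superlinear $\varphi$ that vanishes only at $1$ and every fixed radius or penalty. Time polynomial in the input length and $1/\eps$ is impossible unless $\mathrm{P}=\mathrm{NP}$, and under the Gap Exponential Time Hypothesis the exponent is optimal up to a constant factor. When the law of the claim is known, the lower bound persists, with a logarithmic loss in the exponent, for additive utilities. It also does so for utilities that are concave in the $(1+\Lambda)$-th power of wealth, for any fixed $\Lambda>0$.

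\vskip 5pt\noindent
MSC codes: 91G10, 90C26, 90C47, 68Q17
\end{abstract}
\maketitle

\section{Introduction}

In a complete market, expected utility maximization hardly needs concavity. If the pricing kernel has no atoms, one may replace the utility by its concave envelope and maximize a Lagrangian state by state \citep{AP,Ca,Re}. This concavification principle handles option compensation, investment targets and S-shaped preferences. It also covers a random benchmark whose joint law with the market is known \citep{LLZ}.

For an \textbf{intractable claim}, that joint law is not known, and the investor plans for the least favorable dependence. \citet{HX} introduced the model for mean--variance preferences. \citet{LXZ} and \citet{CX} solved it for concave utilities of total wealth by quantile methods. \citet{GLM} allowed a bivariate utility and an uncertain marginal law, in what they call random distributionally robust optimization (RDRO).

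Much of their theory does not use concavity. An optimal decision exists for every bounded continuous utility \citep[Theorem~3.1]{GLM}, and part of their duality survives as well (their Remark~4.2 and Appendix~C). Moreover, one nonconcave case has been solved explicitly: for the probability of reaching a goal, \citet{CXZ} found that a single digital option is optimal. One may therefore hope that the numerical method of \citet[Section~6]{GLM}, or some replacement for it, extends to nonconcave utilities. We determine how far such an extension can go.

\subsection{Problem setup}

We study the constrained and penalized problems
\[
\sup_{X\in\cA}\ \inf_{Y\sim\nu\in D_\eta}\E[U(X,Y)]
\qquad\text{and}\qquad
\sup_{X\in\cA}\ \inf_{\nu}\ \inf_{Y\sim\nu}\big\{\E[U(X,Y)]+\theta D_\varphi(\nu,\nu_0)\big\}.
\]
Here $\cA$ is the budget set of a fixed Black--Scholes market, and $D_\eta$ is a $\varphi$-divergence ball around a nominal law $\nu_0$ with $m$ atoms. The function $\varphi$ is superlinear and vanishes only at $1$. The utility takes values in $[0,1]$, and is continuous and piecewise polynomial in wealth. The task is to compute the optimal value within $\eps$ from an input of length $N$.

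\subsection{Challenges and contributions}

The usual sources of hardness are absent. Wealth is a scalar, and there is one linear constraint. The market has no atoms, so the budget does not create a knapsack problem. For a given step payoff, the worst case is a small convex program. A lower bound must come from the interplay between the investor's choice of a law and nature's choice of a coupling. It must also hold against an investor who can split every event and use every wealth level.

Our results are as follows. ETH and Gap-ETH denote the Exponential Time Hypothesis and its gap version, recalled in Section~\ref{sec:concepts}.

\begin{enumerate}
\item \textbf{Matching bounds.} For utilities nondecreasing in wealth, it suffices to evaluate $(1/\eps)^{O(\eps^{-1/2})}$ payoffs, each with $O(\eps^{-1/2})$ values (Theorem~\ref{thm:upper}). Conversely, for every fixed $\eta\ge0$ or $\theta>0$, time $\poly(N/\eps)$ is impossible unless $\mathrm P=\mathrm{NP}$. Under Gap-ETH, so is time $(1/\eps)^{c\,\eps^{-1/2}}\poly(N)$ for some $c>0$ (Theorem~\ref{thm:lower}).

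\item \textbf{The other parameters.} Without monotonicity, $(N/\eps)^{O(\eps^{-1/2})}$ evaluations suffice, and under Gap-ETH the exponent of $N$ has the right order. For a claim with $m$ values, $(1/\eps)^{O(m)}$ evaluations suffice. Under ETH this exponent has the right order already for $\eta=0$ (Theorem~\ref{thm:few}).

\item \textbf{The boundary of the concave theory.} For the Kullback--Leibler and $\chi^2$ divergences, utilities concave in $x$ are solvable in polynomial time. For any $\Lambda>0$, nondecreasing utilities concave in $x^{1+\Lambda}$ are NP-hard, and they require time $\exp(\Omega(\eps^{-1/2}))$ under Gap-ETH. This holds for $\eta=0$ and for every fixed penalty (Theorem~\ref{thm:near}). For $\eta=0$ the same bounds hold for additive utilities $\tilde u(x+y)$ with $\tilde u$ nondecreasing and Lipschitz (Theorem~\ref{thm:add}). This is the model of \citet{LXZ} without concavity.
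\end{enumerate}

To our knowledge, neither an approximation scheme for general nonconcave utilities nor a complexity lower bound was known for this model. We compare the results with three lines of work.

In nonconcave portfolio selection, concavification is known to fail under trading restrictions such as portfolio bounds \citep{DKQW}. Our market has no frictions. Unless $\mathrm P=\mathrm{NP}$, our bounds exclude every polynomial-time reduction to a tractable problem, whether by concave envelopes, by quantiles or by other means.

In optimal transport, hardness is known for many marginals \citep{AB} and for marginals with exponentially many atoms \citep{TSKN}. There the transport problem itself is hard. Here every transport problem is easy, and the difficulty lies in choosing one marginal.

From complexity theory we borrow standard devices. The grouping of clauses into blocks is used under Gap-ETH by, among others, \citet{CGKLL} and \citet{Ma}. Testing consistency by counting labels, or by complementary weights, is also standard. On the algorithmic side, the rate $\eps^{-1/2}$ is the classical one for polygonal approximation of a convex curve \citep{Ro}. What we add is that this rate governs the robust problem for arbitrary utilities, and that the market can simulate $k$ discrete choices at the matching accuracy $k^{-2}$.

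\subsection{Organization}

Section~\ref{sec:form} states the model and the computational problem. Section~\ref{sec:upper} gives the approximation schemes. Section~\ref{sec:embed} embeds a finite game in the market, and Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:special} treats nearly concave and additive utilities, with one construction deferred to Appendix~\ref{app:add}. Section~\ref{sec:concl} concludes.

\section{Problem formulation}\label{sec:form}

\subsection{The robust problem in a Black--Scholes market}

Let $(\Omega,\mathcal F,\mP)$ carry a pricing kernel $\rho$ such that $\log\rho$ is normal with mean $-\sigma^2/2$ and variance $\sigma^2$. The number $\sigma>0$ is a fixed rational. Thus $\E[\rho]=1$ and $\E[1/\rho]=e^{\sigma^2}$. A \emph{payoff} is an $\mathcal F$-measurable $X\ge0$ with finite \emph{price} $\E[\rho X]$. For a budget $x_0>0$, let
\[
\cA=\{X\ge0:\E[\rho X]\le x_0\}.
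\]
The claim takes values in a set $\cY\subset\mathbb R$ with $m$ elements, and its nominal law $\nu_0$ charges each of them. Put
\[
D_\varphi(\nu,\nu_0)=\sum_{y\in\cY}\nu_0(y)\,\varphi\Big(\frac{\nu(y)}{\nu_0(y)}\Big),
\qquad
D_\eta=\{\nu\in\mathcal P(\cY):D_\varphi(\nu,\nu_0)\le\eta\}.
\]

\begin{assumption}\label{asp:phi}
The function $\varphi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, vanishes exactly at $1$, and satisfies $\varphi(s)/s\to\infty$ as $s\to\infty$.
\end{assumption}

This assumption is in force throughout. We treat both formulations through one convex penalty $\alpha$. In the \emph{constrained form}, $\alpha$ is $0$ on $D_\eta$ and $+\infty$ elsewhere, with $\eta\ge0$. In the \emph{penalized form}, $\alpha=\theta D_\varphi(\cdot,\nu_0)$ with $\theta>0$. Define
\begin{equation}\label{eq:V}
V(X)=\inf_Y\big\{\E[U(X,Y)]+\alpha(\mP_Y)\big\},\qquad J=\sup_{X\in\cA}V(X).
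\end{equation}
The claim $Y$ may be defined on an extension of the probability space. Hence all couplings are allowed, $V(X)$ depends only on the law of $X$, and \eqref{eq:V} is the distributional formulation of \citet{GLM}. The case $\eta=0$ is that of a known marginal law.

\subsection{The computational problem}

The market, the function $\varphi$, and the parameter $\eta$ or $\theta$ are fixed. They are not part of the input.

\begin{definition}
An \emph{instance} consists of a rational budget $x_0$, a law $\nu_0$ with rational atoms and weights, and continuous functions $U(\cdot,y):[0,\infty)\to[0,1]$ for $y\in\cY$. Each function is piecewise polynomial of degree at most four, with rational breakpoints and coefficients. The bit length of the instance is $N$. The instance is \emph{monotone} if every $U(\cdot,y)$ is nondecreasing.

An algorithm \emph{solves} a class of instances if, given an instance in the class and an integer $1/\eps\ge4$, it returns a number within $\eps$ of $J$.
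\end{definition}

An \emph{inner solve} computes $V(X)$ to a prescribed accuracy, for a payoff with finitely many rational values and rational probabilities. For the Kullback--Leibler and $\chi^2$ divergences with a rational parameter, this is an explicit convex program, solvable in polynomial time by the ellipsoid method \citep{GLS}. In these cases our upper bounds are bounds on running time. Our lower bounds then also apply to finding a nearly optimal payoff of this kind, since one inner solve gives its value.

\subsection{Notations and concepts}\label{sec:concepts}

Let $f^*$ be the maximum of the density of $\rho$, and let $f_*>0$ be its minimum on $[1/2,2]$.

Fix constants $\Delta\in\mathbb N$ and $\gamma_0\in(0,1)$. Consider Boolean formulas with $n$ variables and $M$ clauses, in which each clause has between one and three literals and each variable occurs in between one and $\Delta$ clauses. Then
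\begin{equation}\label{eq:nM}
n/3\le M\le\Delta n.
\end{equation}
Call a formula \emph{far} if every assignment violates at least $\gamma_0M$ clauses. The \emph{gap problem} is to distinguish satisfiable formulas from far ones. We use the following facts and hypotheses.

\begin{enumerate}
\item For suitable $\Delta$ and $\gamma_0$, the gap problem is NP-hard \citep{PY,ALMSS}.
\item \emph{Gap-ETH} \citep{Di,MR} asserts that, for suitable $\Delta$, $\gamma_0$ and $c_0>0$, the gap problem cannot be solved in time $O(2^{c_0M})$. The bound on occurrences is no loss of generality; see \citet{Ma}.
\item \emph{ETH} \citep{IP} asserts that 3-SAT cannot be solved in time $O(2^{c_0n})$ for some $c_0>0$. It implies that no algorithm decides whether a graph on $Q$ vertices has a clique of size $r$ in time $F(r)Q^{o(r)}$, for any computable $F$ \citep{CHKX}.
\end{enumerate}

\section{Approximation of the optimal decision}\label{sec:upper}

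\subsection{Payoffs with few values}

We first record the two properties of $V$ that replace concavity.

\begin{lemma}\label{lem:V}
As a function of the law of the payoff, $V$ is convex. Moreover, $|V(X)-V(X')|\le\mP(X\ne X')$, so that $V$ is $1$-Lipschitz in total variation.
\end{lemma}

\begin{proof}
A mixture of two joint laws of payoff and claim has the mixed marginals. Since expected utility is linear in the joint law and $\alpha$ is convex, $V$ is convex. For the second assertion, use the same $Y$ against both payoffs and recall that $0\le U\le1$.
\end{proof}

A subgradient of $V$ acts as the utility function of an investor who holds no claim. Any payoff that is nearly as good as $X$ for that investor is nearly as good as $X$ for ours. This gives the following result.

\begin{lemma}\label{lem:sparse}
Let $S\subset[0,\infty)$ be finite with $0\in S$, and let $X$ be an $S$-valued payoff. There is an $S$-valued nonincreasing function $X'$ of $\rho$, with at most $C\eps^{-1/2}$ values, such that
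\[
\E[\rho X']\le\E[\rho X]\qquad\text{and}\qquad V(X')\ge V(X)-\eps.
\]
The constant $C$ depends only on $\sigma$.
\end{lemma}

\begin{proof}
We may assume that $X$ has positive price. Let $\mu$ be its law.

\textbf{Step 1}: \textit{Linearization.}
Extend $V$ to the affine hull of $\mathcal P(S)$ by
\[
\bar V(\zeta)=\min_{\mu'\in\mathcal P(S)}\big\{V(\mu')+\tfrac12\|\zeta-\mu'\|_1\big\}.
\]
By Lemma~\ref{lem:V}, $\bar V$ is convex, agrees with $V$ on $\mathcal P(S)$, and is $1$-Lipschitz for $\frac12\|\cdot\|_1$. A subgradient at $\mu$ is therefore a function $\Phi:S\to\mathbb R$ with $\max\Phi-\min\Phi\le1$ and
\begin{equation}\label{eq:sub}
V(X')\ge V(X)+\E[\Phi(X')]-\E[\Phi(X)]\qquad\text{for every $S$-valued }X'.
\end{equation}

\textbf{Step 2}: \textit{The problem without a claim.}
Let $x^*$ be the smallest maximizer of $\Phi$. If $x^*\le\E[\rho X]$, take $X'=x^*$. Otherwise, for $\lambda>0$ let $X_\lambda$ be the almost surely unique maximizer of $\Phi(x)-\lambda\rho x$ over $S$. Both $X_\lambda$ and $\Phi(X_\lambda)$ are nonincreasing in $\rho$. By dominated convergence, the price of $X_\lambda$ is continuous in $\lambda$, with limits $x^*$ at $0$ and $0$ at infinity. Choose $\lambda$ so that it equals $\E[\rho X]$. Then $\E[\Phi(X_\lambda)]\ge\E[\Phi(X)]$.

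\textbf{Step 3}: \textit{A partition of the market.}
Choose an integer $j_0=O(\sqrt{\log(1/\eps)})$ with $\mP(|\log\rho|\ge j_0)\le\eps/2$. For $-j_0\le j<j_0$, let $f_j$ be the maximum of the density of $\log\rho$ on $[j,j+1]$. Cut this interval into $n_j=\lceil2\sqrt{f_j/\eps}\,\rceil$ equal parts. Since $\sum_{j\in\mathbb Z}\sqrt{f_j}<\infty$, we obtain two tails and $O(\eps^{-1/2})$ cells $\{r\le\rho<r'\}$. Each cell satisfies
\begin{equation}\label{eq:cell}
\mP(r\le\rho<r')\,(r'/r-1)\le\frac{f_j}{n_j}\cdot\frac2{n_j}\le\frac\eps2.
\end{equation}

\textbf{Step 4}: \textit{Two values in each cell.}
On each tail, let $X'$ be the smallest value of $X_\lambda$ there. This does not raise the price, and it lowers $\E[\Phi]$ by at most $\eps/2$.

On a cell, let $\underline x\le\overline x$ be the extreme values that $X_\lambda$ takes with positive probability. Let $X'$ equal $\overline x$ when $\rho$ is below a threshold and $\underline x$ when it is above. Choose the threshold so that the price on the cell is unchanged. Each of the two values is a maximizer for some value of $\rho$ in $[r,r')$. Hence, on the cell,
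\[
[\Phi(X_\lambda)-\lambda\rho X_\lambda]-[\Phi(X')-\lambda\rho X']
\le\lambda(r'-r)(\overline x-\underline x)
\le(r'/r-1)\big(\Phi(\overline x)-\Phi(\underline x)\big).
\]
The last step uses $\lambda r(\overline x-\underline x)\le\Phi(\overline x)-\Phi(\underline x)$, which follows from the optimality of $\overline x$.

As $\Phi(X_\lambda)$ is monotone in $\rho$, the increments $\Phi(\overline x)-\Phi(\underline x)$ of all cells sum to at most $1$. By \eqref{eq:cell}, the cells together lower $\E[\Phi]$ by at most $\eps/2$. The payoff $X'$ is nonincreasing in $\rho$, and \eqref{eq:sub} completes the proof.
\end{proof}

\subsection{The approximation schemes}

\begin{theorem}\label{thm:upper}
A payoff $X\in\cA$ with $V(X)\ge J-\eps$, and a number within $\eps$ of $J$, can be computed with $T$ inner solves and $T\poly(N/\eps)$ further operations, where
\begin{enumerate}
\item $T=(1/\eps)^{O(\eps^{-1/2})}$ for monotone instances;
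\item $T=(N/\eps)^{O(\eps^{-1/2})}$ for all instances;
\item $T=(1/\eps)^{O(m)}$ for all instances.
\end{enumerate}
In {\rm(1)} and {\rm(2)}, the payoff consists of a bond and $O(\eps^{-1/2})$ digital options on $\rho$.
\end{theorem}

\begin{proof}
It suffices to achieve error $O(\eps)$. Start from $X\in\cA$ with $V(X)\ge J-\eps$.

\textbf{Step 1}: \textit{A grid of wealth levels.}
In case (1), let $S$ consist of the multiples of $\eps x_0$ from $0$ to $x_{\max}=\lceil e^{\sigma^2}\rceil x_0\eps^{-2}$. Then $|S|=O(\eps^{-3})$. By the Cauchy--Schwarz inequality,
\[
\mP(X>x_{\max})^2\le\E[1/\rho]\,\E[\rho\one_{\{X>x_{\max}\}}]\le\eps^2.
\]
Round $X\wedge x_{\max}$ up to $S$. This lowers $V$ by at most $\eps$ and gives price at most $(1+\eps)x_0$.

In cases (2) and (3), collect $0$, all breakpoints, and all solutions of $U(x,y)\in\frac\eps2\mathbb Z$ on nonconstant pieces. There are $\poly(N/\eps)$ such points. Between consecutive ones, and after the last one, every $U(\cdot,y)$ oscillates by at most $\eps/2$. The Lipschitz constant of $U$ is at most $2^{\poly(N)}$. Approximating the points from below, we thus compute in polynomial time a rational set $S\ni0$ with the following property: for each $x\ge0$, some $s\in S$ satisfies $s\le x$ and $|U(s,y)-U(x,y)|\le\eps$ for all $y$. Round $X$ down accordingly.

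In all cases, now set the payoff to zero on an event of probability $2\eps$ on which $\rho X$ is largest. This lowers $V$ by at most $2\eps$. The price becomes at most $(1-2\eps)(1+\eps)x_0\le(1-\eps)x_0$.

\textbf{Step 2}: \textit{A grid of states.}
Apply Lemma~\ref{lem:sparse} to obtain a nonincreasing payoff with at most $K=C\eps^{-1/2}$ values. Divide the range of $\rho$ into $\eps^{-2}$ intervals of equal probability, and move each jump of the payoff down to the nearest endpoint. This does not raise the price, and it changes the payoff with probability at most $K\eps^2=O(\eps)$.

Compute rational upper bounds, with relative error at most $\eps$, for the prices of the indicators of these intervals. Call a payoff \emph{certified} if it is constant on each interval and its price, computed from these bounds, is at most $x_0$. Certified payoffs belong to $\cA$. The payoff just constructed is certified and has value at least $J-O(\eps)$.

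There are at most $(|S|\eps^{-2})^K$ certified nonincreasing $S$-valued payoffs with at most $K$ values. Evaluating all of them proves (1) and (2).

\textbf{Step 3}: \textit{Few claim values.}
For $\psi\in[0,1]^{\cY}$, put
\[
\psi^c(x)=\min_y\{U(x,y)-\psi(y)\},\qquad R(\psi)=\min_\nu\Big\{\int\psi\,\dd\nu+\alpha(\nu)\Big\}.
\]
Let $X$ be $S$-valued. By linear programming duality, $\inf_{Y\sim\nu}\E[U(X,Y)]$ is the maximum of $\E[\psi^c(X)]+\int\psi\,\dd\nu$. The restriction to $[0,1]^{\cY}$ is harmless. Indeed, an optimal $\psi$ can be taken of the form $\min_{x\in S}\{U(x,\cdot)-\Phi(x)\}$, which has oscillation at most $1$, and it can be shifted by a constant. The minimax theorem \citep{Si} then gives
\[
V(X)=\max_{\psi\in[0,1]^{\cY}}\big\{\E[\psi^c(X)]+R(\psi)\big\}.
\]
Restricting the coordinates of $\psi$ to multiples of $\eps$ loses at most $2\eps$.

For each of these $(1+1/\eps)^m$ vectors, we find a certified $S$-valued payoff that maximizes $\E[\psi^c(X)]$ within $\eps$. To do so, round $\psi^c$ down to multiples of $\eps$, so that the partial sums of the objective take $O(\eps^{-3})$ values. Then process the intervals in order, keeping the least computed price for each partial sum. The best of the resulting payoffs has value at least $J-O(\eps)$.
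\end{proof}

\begin{remark}\label{rem:concave}
If $U$ is concave in $x$, then $V$ is concave on the polytope of certified payoffs, which has dimension $\eps^{-2}$. For the Kullback--Leibler and $\chi^2$ divergences with a rational parameter, the ellipsoid method then solves the problem in time $\poly(N/\eps)$.
\end{remark}

\section{Embedding a finite game in the market}\label{sec:embed}

Fix integers $k,q\ge1$ and rational \emph{losses} $L_{ia}:\cY\to[0,1]$ for $1\le i\le k$ and $1\le a\le q$. A \emph{labeling} is a vector $\ba\in\{1,\dots,q\}^k$. We build an instance in which the investor in effect chooses one label for each of $k$ ranges of $\rho$. Nature then couples the claim with these ranges so as to maximize the expected loss.

The utility is a concave polygon plus small bumps. The corners of the polygon hold the payoff near $k$ prescribed levels. Next to each corner we place $q$ bumps, one for each label.

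\subsection{The construction}

Let $h=1/k$. Choose rationals $\kappa\in(0,1]$, $\tau\in(0,1/2]$ and $w\in(0,\tau^2h]$, and put
\[
\delta=\kappa\tau h^2,\qquad \ell=\frac{w}{2q}.
\]
Define corners and slopes by
\[
z_i=ih,\quad s_i=1+\kappa(1-ih)\quad(0\le i\le k),\qquad z_{k+1}=2.
\]
Let $u$ be the continuous concave function with $u(0)=0$ that has slope $s_i$ on $[z_i,z_{i+1}]$ and is constant on $[2,\infty)$. Note that $1\le s_i\le2$ and $0\le u\le3$.

Define a random index $I$ by
\[
I=0\ \text{ if }\rho>s_0,\qquad I=i\ \text{ if }s_i<\rho\le s_{i-1},\qquad I=k+1\ \text{ if }\rho\le1.
\]
Then $z_I$ maximizes $u(x)-\rho x$. With $A=\{1\le I\le k\}$, we have
\begin{equation}\label{eq:mass}
\mP(A)\le f^*\kappa,\qquad \mP(I=i)\ge f_*\kappa h\quad(1\le i\le k).
\end{equation}
Losses with first index $I$ are understood to vanish outside $A$.

The \emph{windows} are $W_i=[z_i,z_i+w]$ for $0\le i\le k+1$. Put $x_{ia}=z_i+(2a-1)\ell$ and $b(t)=(1-t^2)_+^2$, and set
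\begin{equation}\label{eq:U}
U(x,y)=u(x)+\delta B(x,y),\qquad
B(x,y)=\sum_{i=1}^k\sum_{a=1}^q b\Big(\frac{x-x_{ia}}{\ell}\Big)\big(1-L_{ia}(y)\big).
\end{equation}
The bumps do not overlap, so $0\le B\le1$. Since $|b'|\le2$,
\begin{equation}\label{eq:mono}
U(\cdot,y)\text{ is nondecreasing whenever }w\ge4q\delta.
\end{equation}
Finally, choose a rational budget $x_0>0$ with $0\le\E[\rho z_I]-x_0\le\kappa\tau^2h$, and let
\[
J_0=\E[u(z_I)-\rho z_I]+x_0+\delta\,\mP(A).
\]
These expectations are explicit sums of $O(k)$ Gaussian integrals. They can be computed to any inverse polynomial accuracy in polynomial time.

\begin{remark}\label{rem:scale}
The utility \eqref{eq:U} takes values in $[0,4]$. The value of the problem with data $(U/4,\alpha)$ is one quarter of the value with data $(U,4\alpha)$, and $4\alpha$ is a penalty of the same form as $\alpha$. We may therefore ignore the normalization.
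\end{remark}

\subsection{The embedding lemma}

\begin{lemma}\label{lem:embed}
There are $C_0>0$ and $\tau_0\in(0,1/2]$, depending only on $\sigma$, such that the following hold for $\tau\le\tau_0$.
\begin{enumerate}
\item For every labeling $\ba$ there is $X\in\cA$, with values in the windows, such that for every $Y$,
\[
\E[U(X,Y)]\ge J_0-\delta\,\E[L_{I,a_I}(Y)]-C_0\kappa\tau\delta.
\]
\item For every payoff $X$ there is a random labeling $\ba$, defined on an extension of the probability space and independent of $I$, such that for every $Y$,
\[
\E[U(X,Y)-\rho X]+x_0\le J_0-\delta\,\E[L_{I,a_I}(Y)]+C_0\kappa\tau\delta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma(x)=[u(z_I)-\rho z_I]-[u(x)-\rho x]\ge0$. For all $X$ and $Y$,
\begin{equation}\label{eq:id}
\E[U(X,Y)-\rho X]+x_0=J_0-\E[\Gamma(X)]+\delta\,\E[B(X,Y)-\one_A].
\end{equation}

(1) For $\zeta\in[0,1/2]$, consider
\[
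X=x_{I,a_I}\one_A+\one_{\{1-\zeta<\rho\le1\}}+2\cdot\one_{\{\rho\le1-\zeta\}}.
\]
At $\zeta=0$, its price exceeds $x_0$ by an amount between $0$ and $(2f^*+1)\kappa\tau^2h$. The price is continuous in $\zeta$ and falls by at least $f_*\zeta/2$. Hence, if $\tau_0$ is small, it equals $x_0$ for some
\[
\zeta\le2(2f^*+1)\kappa\tau^2h/f_*.
\]
We have $\Gamma(X)\le\kappa hw$ on $A$ and $\Gamma(X)\le\zeta$ on $\{1-\zeta<\rho\le1\}$. Elsewhere $\Gamma(X)=0$. By \eqref{eq:mass},
\[
\E[\Gamma(X)]\le f^*\kappa^2\tau^2h^2+f^*\zeta^2\le C_0\kappa\tau\delta.
\]
Also $B(X,Y)=\one_A-L_{I,a_I}(Y)$. Now apply \eqref{eq:id}.

(2) Let $a(X)=a$ if $|X-x_{ia}|<\ell$ for some $i$, and let $a(X)=1$ if there is no such pair $(i,a)$. Let $\mathcal E$ be the event that $\rho$ is within $2\delta/h$ of one of $s_0,\dots,s_k$. Then
\[
\mP(\mathcal E)\le4f^*(k+1)\delta/h\le8f^*\kappa\tau.
\]
We claim that
\begin{equation}\label{eq:point}
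\delta B(X,Y)-\Gamma(X)\le\delta\big(\one_A-L_{I,a(X)}(Y)\big)+\delta\one_{\mathcal E}.
\end{equation}
The first term on the right is nonnegative. So \eqref{eq:point} holds on $\mathcal E$, and it holds when $X\notin W_1\cup\dots\cup W_k$. Suppose now that $\mathcal E$ does not occur and that $X\in W_i$ with $1\le i\le k$.
\begin{itemize}
\item If $I=i$, then $B(X,Y)\le1-L_{I,a(X)}(Y)$.
\item If $I>i$, then $\rho\le s_i-2\delta/h$. Comparing $X$ with $z_{i+1}$ gives $\Gamma(X)\ge(2\delta/h)(h-w)\ge\delta$.
\item If $I<i$, then $\rho\ge s_{i-1}+2\delta/h$. Comparing $X$ with $z_{i-1}$ gives $\Gamma(X)\ge2\delta$.
\end{itemize}
This proves \eqref{eq:point}.

For $1\le i\le k$, put $a_i=a(X)$ on $\{I=i\}$. On $\{I\ne i\}$, draw $a_i$ independently from the conditional law of $a(X)$ given $I=i$. Given any value of $I$, the vector $\ba$ has the same product law, so it is independent of $I$. Since $a_I=a(X)$ on $A$, the assertion follows from \eqref{eq:id} and \eqref{eq:point}.
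\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Encoding a formula}\label{sec:encode}

Take an input of the gap problem. Fix $\gamma\le\gamma_0/(3\Delta)$ with $1/\gamma\in\mathbb N$. Replacing the formula by $1/\gamma$ disjoint copies, we may assume that $\gamma n$ is an integer.

For $k\le M$, split the clauses into $k$ blocks of at most $t=\lceil M/k\rceil$ clauses each. Note that $kt\le2M$. The labels of a block are the assignments to its variables that satisfy all its clauses. If some block has no label, the formula is not satisfiable and we stop. Otherwise, repeat labels so that each block has $q=8^t$ of them.

Let $\cY=\{0,1,\dots,2n\}$, where the nonzero elements stand for the $2n$ literals. Let $Z_{ia}$ be the set of literals made true by label $a$ of block $i$, so that $|Z_{ia}|\le3t$. Put
\[
L_{ia}=\one_{Z_{ia}},\qquad Z(\ba)=\bigcup_{i=1}^kZ_{i,a_i}.
\]

\begin{lemma}\label{lem:union}
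If the formula is satisfiable, then $|Z(\ba)|=n$ for some labeling. If it is far, then $|Z(\ba)|\ge(1+\gamma)n$ for every labeling.
\end{lemma}

\begin{proof}
For the first assertion, restrict a satisfying assignment to the blocks. For the second, note that $Z(\ba)$ contains at least one literal of every variable. Suppose it contains both literals of exactly $n'$ variables. An assignment that agrees with $Z(\ba)$ on the other variables satisfies every clause that avoids these $n'$. Hence $\Delta n'\ge\gamma_0M\ge\gamma_0n/3$, and $|Z(\ba)|=n+n'\ge(1+\gamma)n$.
\end{proof}

The nominal law is
\[
\nu_0(j)=p/n\quad(1\le j\le2n),\qquad \nu_0(0)=1-2p.
\]
We choose the constant $p$ so that the gap in Lemma~\ref{lem:union} survives the change of marginal law. For $0<p<1$, define
\[
d(p',p)=p\,\varphi\Big(\frac{p'}{p}\Big)+(1-p)\,\varphi\Big(\frac{1-p'}{1-p}\Big).
\]
By Jensen's inequality, $D_\varphi(\nu,\nu_0)\ge d(\nu(Z),\nu_0(Z))$ for every nonempty proper subset $Z$ of $\cY$. Equality holds if $\nu$ is a multiple of $\nu_0$ on $Z$ and on its complement.

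In the constrained form, let $\beta(p)=\max\{p'\in[0,1]:d(p',p)\le\eta\}$. In the penalized form, let $\beta(p)=p$. In both cases $\beta(p)\ge p$, and superlinearity gives $\beta(p)\to0$ as $p\to0$. Fix a rational constant
\[
0<c_1\le\min\{f_*/(36\Delta),\ \mP(\rho>2)/12\}.
\]
The positive sequence $\beta((1+\gamma)^{-j})$ tends to zero, so it decreases strictly infinitely often. We can thus fix a rational $p$ such that
\begin{equation}\label{eq:p}
\beta_0:=\beta(p)<\beta_1:=\beta((1+\gamma)p)\le c_1\kappa.
\end{equation}
Put
\[
g=\beta_1-\beta_0,\qquad \tau_1=\min\{\tau_0,\ g/(8C_0\kappa)\}.
\]
These constants do not depend on the formula. In the penalized form, and for $\eta=0$, we take $p=c_1\kappa/2$. Then $g=\gamma c_1\kappa/2$, and \emph{$\tau_1$ does not depend on $\kappa$}.

\subsection{The gap in the robust value}

\begin{proposition}\label{prop:gap}
Fix $\kappa$ and $\tau\le\tau_1$. For all $k$ larger than a constant, the following hold.
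\begin{enumerate}
\item If the formula is satisfiable, some $X\in\cA$ with values in the windows satisfies
\[
V(X)\ge J_0-\delta(\beta_0+g/4).
\]
\item If the formula is far, then for every payoff $X$ there is a claim $Y$ such that $\alpha(\mP_Y)=0$,
\[
\E[U(X,Y)-\rho X]+x_0\le J_0-\delta(\beta_0+3g/4),
\]
and $\mP(Y\ne0\mid\mathcal F)\le\frac16\one_{\{\rho>1\}}$. In particular, $J\le J_0-\delta(\beta_0+3g/4)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The error terms in Lemma~\ref{lem:embed} are at most $\delta g/8$.

(1) Choose $\ba$ with $|Z(\ba)|=n$, so that $\nu_0(Z(\ba))=p$. Take $X$ from Lemma~\ref{lem:embed}(1). Let $Y\sim\nu$ with $\alpha(\nu)<\infty$, and put $p'=\nu(Z(\ba))$. Since $\E[L_{I,a_I}(Y)]\le p'$, it suffices to show that
\[
p'-\alpha(\nu)/\delta\le\beta_0+g/8.
\]
In the constrained form, $p'\le\beta_0$. In the penalized form, $\beta_0=p$, so only $p'>p+g/8$ needs attention. The function $d(\cdot,p)$ is nonnegative, convex, and zero only at $p$. Hence $\alpha(\nu)\ge\theta\,d(p+g/8,p)>0$. For large $k$ this is at least $\delta$, and then $p'-\alpha(\nu)/\delta\le0$.

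(2) First fix a labeling $\ba$. By Lemma~\ref{lem:union}, there is $Z'\subset Z(\ba)$ with $|Z'|=(1+\gamma)n$. Rescale $\nu_0$ on $Z'$ and on its complement to obtain a law $\nu_\ba$ with $\nu_\ba(Z')=\beta_1$. Then $\alpha(\nu_\ba)=0$. We couple the law of $I$ with $\nu_\ba$ as follows.
\begin{itemize}
\item The whole mass of each $j\in Z'$ is paired with one index $i$ such that $j\in Z_{i,a_i}$.
\item The mass of all other literals is paired with the index $0$.
\item The remaining mass of every index is paired with the claim value $0$.
\end{itemize}
We check that there is room. By \eqref{eq:nM}, \eqref{eq:mass} and \eqref{eq:p}, an index $1\le i\le k$ receives literal mass at most
\[
\frac{3t\beta_1}{n}\le\frac{6\Delta c_1\kappa}{k}\le\frac16\,\mP(I=i).
\]
The rescaling factor outside $Z'$ is at most $1$, so the index $0$ receives literal mass at most $2p\le2c_1\le\frac16\mP(I=0)$. The index $k+1$ receives none. Under this coupling, the expected loss is exactly $\beta_1$.

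Now let $X$ be a payoff, and let $\ba$ be the random labeling of Lemma~\ref{lem:embed}(2). Given $\mathcal F$ and $\ba$, draw $Y$ from the conditional law given $I$ in the coupling built for $\ba$. The bound on $\mP(Y\ne0\mid\mathcal F)$ follows. Since $\ba$ is independent of $I$, we have $\E[L_{I,a_I}(Y)]=\beta_1$, and $\mP_Y$ is a mixture of the laws $\nu_\ba$. By convexity, $\alpha(\mP_Y)=0$. Lemma~\ref{lem:embed}(2) gives the upper bound $J_0-\delta(\beta_1-g/8)$, which is stronger than required.
\end{proof}

Thus an estimate of $J$ within $\delta g/8$, compared with an approximation of $J_0-\delta(\beta_0+g/2)$, decides the gap problem. For fixed $\kappa$ and $\tau$, and for the widths $w$ used below, the reduction takes time $q\poly(M)$, and
\begin{equation}\label{eq:size}
N\le q\poly(M),\qquad \eps=\Theta(k^{-2}).
\end{equation}
Only finitely many rational constants depending on $\varphi$ are built into the reduction, so $\varphi$ need not be computable.

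\subsection{Completion of the lower bounds}

\begin{theorem}\label{thm:lower}
Fix the market, a function $\varphi$ satisfying Assumption~\ref{asp:phi}, and either a radius $\eta\ge0$ or a penalty $\theta>0$.
\begin{enumerate}
\item Unless $\mathrm P=\mathrm{NP}$, no algorithm solves all monotone instances in time $\poly(N/\eps)$.
\item Under Gap-ETH, there is $c>0$ such that no algorithm solves all monotone instances in time $(1/\eps)^{c\,\eps^{-1/2}}\poly(N)$.
\item Under Gap-ETH, there is $c>0$ such that no algorithm solves all instances in time $F(\eps)\,N^{c\,\eps^{-1/2}}\poly(N)$, for any function $F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\kappa=1$, a fixed rational $\tau\le\tau_1$, and $w=\tau^2h$. We may assume that $M$ is large.

For (1) and (2), let $k=\lceil6M/\log_2M\rceil$. Then $q\le8\sqrt M\le\tau k/4$, so $w\ge4q\delta$ and the instance is monotone by \eqref{eq:mono}. By \eqref{eq:size}, both $N$ and $1/\eps$ are polynomial in $M$. This proves (1). Moreover,
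\[
\eps^{-1/2}\log(1/\eps)=O(k\log k)=O(M).
\]
An algorithm as in (2) would therefore decide the gap problem in time $2^{O(cM)}\poly(M)$. For small $c$ this contradicts Gap-ETH.

For (3), let $k$ be a large constant. Then $\eps$ is constant, $\eps^{-1/2}\le C_1k$ with $C_1$ independent of $k$, and $N\le8^{M/k}\poly(M)$. An algorithm with running time $F(\eps)N^{c\eps^{-1/2}+C_2}$, where $C_2\ge1$, would decide the gap problem in time
\[
8^{(cC_1+C_2/k)M}\poly(M).
\]
Choosing $c$ small, and then $k$ large in terms of $C_2$, contradicts Gap-ETH.
\end{proof}

The same embedding shows that the dependence on the number of claim values cannot be improved.

\begin{theorem}\label{thm:few}
Let $\eta=0$. Under ETH, no algorithm solves all instances in time $F(m)(N/\eps)^{o(m)}$, for any computable $F$.
\end{theorem}

\begin{proof}
Take a simple graph on $\{1,\dots,Q\}$ with at least one edge, and let $2\le r\le Q$. Put $\cY=\{0,\pm1,\dots,\pm r\}$. Use one block for each pair $1\le j<j'\le r$, so that $k=\binom r2$. The labels of this block are the ordered pairs $(v,v')$ of adjacent vertices. Such a label proposes $v$ for position $j$ and $v'$ for position $j'$. Its loss is
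\[
L(j)=v/Q,\quad L(-j)=1-v/Q,\quad L(j')=v'/Q,\quad L(-j')=1-v'/Q,
\]
and zero elsewhere. Let $\kappa=1$. Give each nonzero claim value a rational mass $p=\Theta(1/(rk))$ with $2rp\le f_*/k$.

By \eqref{eq:mass}, every block has room for all nonzero claim values. For a fixed labeling, the largest expected loss over all couplings is therefore
\[
p\sum_{y\ne0}\max_iL_{i,a_i}(y)=pr+\frac pQ\sum_{j=1}^r(\overline v_j-\underline v_j).
\]
Here $\overline v_j$ and $\underline v_j$ are the largest and smallest vertices proposed for position $j$. The last sum vanishes for some labeling if and only if the graph has an $r$-clique. Otherwise it is always at least $1$.

Choose a rational $\tau\le\min\{\tau_0,p/(4C_0Q)\}$ of this order, and let $w=\tau^2h$. If there is a clique, Lemma~\ref{lem:embed}(1) gives
\[
J\ge J_0-\delta pr-\delta p/(4Q).
\]
If there is none, let nature use the maximizing coupling for the random labeling of Lemma~\ref{lem:embed}(2). This gives
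\[
J\le J_0-\delta pr-3\delta p/(4Q).
\]
So the clique problem is decided with $m=2r+1$ and with $N,1/\eps\le Q^{O(1)}$. The theorem follows from the bound of \citet{CHKX} stated in Section~\ref{sec:concepts}.
\end{proof}

\section{Nearly concave and additive utilities}\label{sec:special}

We now show that hardness begins next to the two classes treated in earlier work. In both reductions each block is a single clause, so that $k=M$ and $q=8$. By \eqref{eq:size},
\begin{equation}\label{eq:size2}
N=\poly(M),\qquad \eps^{-1/2}=\Theta(M).
\end{equation}

\subsection{Nearly concave utilities}

A smooth increasing utility is concave as a function of $x^{1+\Lambda}$ exactly when its relative risk aversion $-xU_{xx}/U_x$ is at least $-\Lambda$. The case $\Lambda=0$ is covered by Remark~\ref{rem:concave}.

\begin{theorem}\label{thm:near}
Fix $\Lambda>0$, and fix either $\eta=0$ or a penalty $\theta>0$. Consider the monotone instances in which every $U(\cdot,y)$ is a concave function of $x^{1+\Lambda}$. Unless $\mathrm P=\mathrm{NP}$, they cannot be solved in time $\poly(N/\eps)$. Under Gap-ETH, there is $c>0$ such that they cannot be solved in time $\exp(c\,\eps^{-1/2})\poly(N)$.
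\end{theorem}

\begin{proof}
In these cases $\tau_1$ does not depend on $\kappa$. We may therefore first fix a rational $\tau\le\tau_1$, and then a rational $\kappa\le\min\{1,\Lambda\tau^3/8192\}$. Let $w=\tau^2h$, so that $\ell=\tau^2h/16$.

Since $|b'|\le2$ and $b''\le8$, on the polynomial pieces inside $W_1,\dots,W_k$ we have, for large $k$,
\[
U_x\ge1-\frac{2\delta}{\ell}\ge\frac12,\qquad
U_{xx}\le\frac{8\delta}{\ell^2}=\frac{2048\,\kappa}{\tau^3}\le\frac\Lambda4.
\]
As $x\le2$ there, $xU_{xx}\le\Lambda U_x$. On all other pieces $U_{xx}=0$ and $U_x\ge0$. Because $b$ is continuously differentiable, $U_x$ jumps only at the corners of $u$, and it jumps downward.

Hence $x^{-\Lambda}U_x$ is nonnegative and nonincreasing. This says that $U$ is nondecreasing and concave in $x^{1+\Lambda}$. Proposition~\ref{prop:gap} and \eqref{eq:size2} give both conclusions.
\end{proof}

\subsection{Additive utilities}

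We must now store the $2n+1$ functions $U(\cdot,j)$ in one bounded nondecreasing function of total wealth. This is possible because the windows can be made so narrow that $2n$ translates of each fit between two corners.

Let $\eta=0$ and $\kappa=1$. Fix a rational $\tau\le\min\{\tau_1,1/7680\}$, and take $w=32\delta=4q\delta$. This width is admissible for $k\ge32/\tau$. The following lemma is proved in Appendix~\ref{app:add}.

\begin{lemma}\label{lem:add}
One can construct in polynomial time a nondecreasing $6$-Lipschitz function $\tilde u:\mathbb R\to[-1,3]$, piecewise polynomial of degree at most four with rational data, such that
\[
\widetilde U(x,j):=\tilde u(x-2wj)+6wj\qquad(0\le j\le2n)
\]
has the following properties.
\begin{enumerate}
\item $\widetilde U(x,j)=U(x,j)$ whenever $x$ lies in a window.
\item For every $x\ge0$ and every probability vector $\pi$ on $\cY$ with $\pi_0\ge5/6$,
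\[
\sum_j\pi_j\widetilde U(x,j)\le\sum_j\pi_jU(x\wedge2,j)+6(1-\pi_0)(x-2)_+.
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:add}
Let $\eta=0$. Consider the instances whose utility is a nondecreasing $2$-Lipschitz function of $x+y$. Unless $\mathrm P=\mathrm{NP}$, they cannot be solved in time $\poly(N/\eps)$. Under Gap-ETH, there is $c>0$ such that they cannot be solved in time $\exp(c\,\eps^{-1/2})\poly(N)$.
\end{theorem}

\begin{proof}
Let $\widetilde J$ be the optimal value with $U$ replaced by $\widetilde U$. If the formula is satisfiable, Proposition~\ref{prop:gap}(1) and Lemma~\ref{lem:add}(1) give $\widetilde J\ge J_0-\delta(\beta_0+g/4)$.

Suppose the formula is far, and let $X\in\cA$. Let $Y$ be the claim that Proposition~\ref{prop:gap}(2) provides for the payoff $X\wedge2$. Then $6\,\mP(Y\ne0\mid\mathcal F)\le\min\{1,\rho\}$. Applying Lemma~\ref{lem:add}(2) conditionally on $\mathcal F$, we obtain
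\begin{align*}
\E[\widetilde U(X,Y)]&\le\E[U(X\wedge2,Y)]+\E[\rho(X-2)_+]\\
&\le\E[U(X\wedge2,Y)-\rho(X\wedge2)]+x_0\le J_0-\delta(\beta_0+3g/4).
\end{align*}
So $\widetilde J$ has the same gap as $J$.

Finally, consider the additive problem whose claim has the law of $-2wY$, with $Y\sim\nu_0$, and whose utility of total wealth is $(\tilde u+1)/4$. It belongs to the stated class. Its value is $(\widetilde J-6w\E[Y]+1)/4$, and $\E[Y]$ is a known rational. Both conclusions follow from \eqref{eq:size2}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Concavity is not needed for the existence of an optimal payoff under an intractable claim, but it is decisive for computing one. In the Black--Scholes market, with a finitely valued claim and a bounded nondecreasing utility, $\exp(O(\eps^{-1/2}\log(1/\eps)))$ inner solves suffice. Under Gap-ETH, no algorithm improves the order of this exponent, at any fixed radius or penalty of a divergence satisfying Assumption~\ref{asp:phi}.

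Some questions remain. For additive and for nearly concave utilities, our upper and lower bounds differ by a factor $\log(1/\eps)$ in the exponent. Theorems~\ref{thm:few} and~\ref{thm:add} are proved only for a known marginal law, and Theorem~\ref{thm:near} does not cover a fixed positive radius. Finally, our hard utilities change curvature many times. They say nothing about an additive S-shaped utility with one inflection point, which may well be tractable.

\appendix
\section{Construction of the additive utility}\label{app:add}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
Put $\xi=4nw$. Since $n\le3k$ and $w=32\tau h^2$,
\[
w\le\xi\le384\,\tau h\le h/20.
\]
Let $e_i=(z_i+z_{i+1})/2$ for $0\le i\le k$. Define a continuous function $\tilde u$ by three rules.
\begin{itemize}
\item For $0\le i\le k+1$, $0\le j\le2n$ and $x\in W_i$, set $\tilde u(x-2wj)=U(x,j)-6wj$.
\item Let $\tilde u$ be constant on each $[z_i+w,e_i]$, on $(-\infty,-\xi]$ and on $[2+w,\infty)$.
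\item Interpolate linearly on the remaining intervals.
\end{itemize}
The translates $W_i-2wj$ lie in $[z_i-\xi,z_i+w]$ and are separated by gaps of length $w$. So the rules are consistent, and (1) holds. Note that $U(\cdot,j)=u$ outside the windows and at their endpoints.

\textbf{Step 1}: \textit{Slopes.}
On a translate the slope lies in $[0,3]$, because the bumps contribute at most $2\delta/\ell=1$ in absolute value. On a gap between consecutive translates, $\tilde u$ rises by $6w-(u(z_i+w)-u(z_i))$, so its slope lies in $[4,6]$. With $H=z_{i+1}-z_i\ge h$, the slope on $[e_i,z_{i+1}-\xi]$ is
\[
\frac{s_i(H-w)-3\xi}{H/2-\xi}\in[s_i,5].
\]
Thus $\tilde u$ is nondecreasing and $6$-Lipschitz, with range $[-3\xi,u(2)]\subset[-1,3]$.

\textbf{Step 2}: \textit{Property {\rm(2)} for $x\le2$.}
Write $G(x)=\sum_j\pi_j\widetilde U(x,j)$. By (1), it suffices to show that $G(x)\le u(x)$ for $x\in[z_i+w,z_{i+1}]$ and $0\le i\le k$. There are three cases.

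If $x\le e_i$, then $\widetilde U(\cdot,0)$ is constant on $[z_i+w,x]$. So $G$ starts from $u(z_i+w)$ and grows at rate at most $6(1-\pi_0)\le1\le s_i$.

If $e_i\le x\le e_i+\xi$, then for every $j$,
\[
\widetilde U(x,j)\le\tilde u(x)+3\xi\le u(z_i+w)+9\xi\le u(e_i)\le u(x).
\]
The third inequality holds because $u(e_i)-u(z_i+w)\ge h/2-w\ge9\xi$.

If $x\ge e_i+\xi$, then $x-2wj\ge e_i$ for every $j$. Moving left from $z_{i+1}-2wj$, we meet gaps and translates of equal length alternately, starting with a gap, until we reach $z_{i+1}-\xi$. The mean slope over any initial part of this path is at least $2\ge s_i$. From $z_{i+1}-\xi$ down to $e_i$, the slope is at least $s_i$. Therefore
\[
\widetilde U(x,j)\le\widetilde U(z_{i+1},j)-s_i(z_{i+1}-x)=u(x).
\]

\textbf{Step 3}: \textit{Property {\rm(2)} for $x>2$.}
The window $W_{k+1}$ carries no bump, so $\widetilde U(\cdot,0)$ is constant on $[2,\infty)$. The other functions $\widetilde U(\cdot,j)$ are $6$-Lipschitz. Hence $G(x)\le G(2)+6(1-\pi_0)(x-2)$, and $G(2)=\sum_j\pi_jU(2,j)$ by (1).
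\end{proof}

\end{document}
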